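# Recovery of Almost All Sparse Signals up to the Inverse Coherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal matching pursuit (OMP) recovers every $s$-sparse signal in a dictionary of coherence $\mu$ if $s<(1+1/\mu)/2$. Known guarantees approach the limit $1/\mu$ on arbitrary supports only for rapidly decaying coefficients. We prove a weaker deterministic recovery condition, based on a windowed density, and show that almost all signals satisfy it up to this limit. On every support of every dictionary, OMP recovers real Gaussian, Laplacian, or uniform coefficients with high probability up to $s=1/\mu-O(\sqrt{s\log s})$. For uniform coefficients, the correction term is optimal up to the logarithm. We also determine the exact asymptotic threshold for every symmetric real coefficient distribution with finite variance, when the number of atoms is subexponential in $s$. It always lies between $2/(3\mu)$ and $1/\mu$.

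## I. Introduction

We study the recovery of a signal $\mathbf x\in\mathbb C^N$ with support $\mathcal X$ and sparsity $s=|\mathcal X|\ge1$ from $\mathbf y=\mathbf A\mathbf x$. The dictionary $\mathbf A$ has unit-norm columns (atoms) with $|\mathbf a_j^H\mathbf a_k|\le\mu$ for $j\ne k$, where $0<\mu\le1$. Throughout,
$$n=1+1/\mu,\qquad d=n-s.$$

The classical condition for OMP is $2s<n$ [2]. Studer [1] relaxed it using the density $\delta(\mathbf x)=\|\mathbf x\|_1/\|\mathbf x\|_\infty$. In its a priori form, his theorem guarantees recovery if
$$|\mathcal S|+2\delta(\mathbf x_{\mathcal X\setminus\mathcal S})<n\quad\text{for all }\mathcal S\subsetneq\mathcal X.\tag{1}$$

### A. Contributions and Outline

Condition (1) includes sets $\mathcal S$ that OMP never visits, and it ignores cancellation between coefficients. The following quantity addresses both losses.

**Definition 1 (Windowed Density).** For $0\le a<p$, $\lambda=(p-a)/2$, and $\mathbf h\in\mathbb C^N$ with $\|\mathbf h\|_\infty\le1$, let
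$$D_{a,p}(\mathbf x;\mathbf h)=\#\{j:|x_j|>p\}+\sum_{a<|x_j|\le p}\max\Big\{1,\frac{\operatorname{Re}(h_jx_j)}\lambda\Big\}+\sum_{|x_j|\le a}\frac{\operatorname{Re}(h_jx_j)}\lambda.$$
We write $D_{a,p}(\mathbf x)$ for the maximum over $\mathbf h$, obtained by replacing $\operatorname{Re}(h_jx_j)$ with $|x_j|$.

Section II relates this density to (1) and introduces its counterpart for distributions. Section III contains four results:

- Theorem 3 is a deterministic guarantee that strictly extends (1).
- Theorem 5 shows that its hypothesis holds for almost all real signals when $1/\mu-s$ is a sufficiently large multiple of $\sqrt{s\log s}$.
- Theorem 6 gives the exact threshold for symmetric real coefficient distributions.
- Theorem 7 extends the threshold $1/\mu$ to complex Gaussian coefficients.

Section IV concludes, and the appendices contain the proofs.

### B. Notation

The matrix
$$\mathbf H=n\mathbf I-\mathbf A^H\mathbf A/\mu$$
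has unit diagonal and entries of modulus at most one. Its $k$th row is $\mathbf h_k$. We write $\mathbb E[Y;\mathcal E]$ for $\mathbb E[Y1_{\mathcal E}]$. A probability density on $\mathbb R$ or $\mathbb C$ is *symmetric unimodal* if it is a nonincreasing function of the modulus. "With high probability" (w.h.p.) means with probability tending to one as $s\to\infty$.

## II. Properties of the Windowed Density

For $a=0$, the windowed density reproduces (1). Both lemmas of this section are proved in Appendix A.

**Lemma 1 (Windowed Density vs. $\delta$-Density).** If $p$ is one of the nonzero magnitudes of $\mathbf x$, then
$$D_{0,p}(\mathbf x)=\max\big\{|\mathcal S|+2\delta(\mathbf x_{\mathcal X\setminus\mathcal S}):\ \mathcal S\subsetneq\mathcal X,\ \|\mathbf x_{\mathcal X\setminus\mathcal S}\|_\infty=p\big\}.$$

In our analysis, $p$ is the largest magnitude not yet selected, and $a$ is a level at or below which nothing has been selected. We let $a$ depend on $p$.

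**Definition 2 (Guard).** A guard is a nondecreasing function $\theta$ on $(0,\infty)$ with $0\le\theta(p)<p$.

**Definition 3 (Critical Density).** Let $X$ be a symmetric real random variable with law $\nu$ and $\mathbb P(X=0)=0$. With $\lambda=(p-a)/2$, put
$$g(a,p)=1+\frac1\lambda\,\mathbb E[X-\lambda;\,-a\le X\le p],\qquad \Delta(\nu)=\inf_{\text{guards }\theta}\ \sup_{p>0}\,g(\theta(p),p).$$

**Lemma 2 (Values of the Critical Density).** We always have $1\le\Delta(\nu)\le3/2$. If $\nu$ has a symmetric unimodal density, then $\Delta(\nu)=1$. If $L$ is even and $\nu$ is uniform on $\{\pm1,\pm3,\dots,\pm(L-1)\}$, then $\Delta(\nu)=1+1/L$.

## III. Recovery of Signals with Low Windowed Density

### A. Orthogonal Matching Pursuit

OMP [4] starts from $\mathcal S=\varnothing$. In each iteration, it projects $\mathbf y$ onto the orthogonal complement of the selected atoms to obtain a residual $\mathbf r$. It then adds to $\mathcal S$ an index $j\notin\mathcal S$ that maximizes $|\mathbf a_j^H\mathbf r|$.

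We say that OMP *recovers* $\mathbf x$ if $\mathcal S=\mathcal X$ after $s$ iterations and $\mathbf x$ is the unique least-squares solution on this set. Our positive and negative results hold however ties are broken.

### B. Recovery Guarantees

The first result is deterministic and does not refer to the trajectory of OMP. Its proof is in Appendix B.

**Theorem 3 (Deterministic Recovery).** Suppose there is a guard $\theta$ such that, for every $p\in\{|x_j|:j\in\mathcal X\}$, every $k$, and every $\omega\in\mathbb C$ with $|\omega|=1$,
$$D_{\theta(p),p}(\mathbf x;\omega\mathbf h_k)<\begin{cases}n,&k\in\mathcal X,\\[2pt] n\,\dfrac{p+\theta(p)}{p-\theta(p)},&k\notin\mathcal X.\end{cases}\tag{2}$$
Then OMP recovers $\mathbf x$. Moreover, whenever the largest unselected magnitude is $p$, OMP selects an entry of magnitude greater than $\theta(p)$.

Maximizing over $\mathbf h$ gives a condition on the magnitudes alone.

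**Corollary 4 (Recovery for All Phases).** OMP recovers $\mathbf x$ if some guard satisfies $D_{\theta(p),p}(\mathbf x)<n$ for every $p\in\{|x_j|:j\in\mathcal X\}$.

By Lemma 1, the choice $\theta=0$ is exactly (1). The next result, proved in Appendix C, shows how often (2) holds. Only the coefficients are random.

**Theorem 5 (Recovery of Almost All Signals).** In (i) and (ii), the dictionary and the support are arbitrary and fixed.

(i) Let $s+2\le1/\mu$. Let the $x_j$, $j\in\mathcal X$, be independent and real, with possibly different symmetric unimodal densities. Then (2) holds with $\theta(p)=p/3$, except with probability at most
$$11s^3\exp\Big(-\frac{(1/\mu-s-2)^2}{8s}\Big).$$

(ii) Let $3s/2\le1/\mu$. Let the $x_j$, $j\in\mathcal X$, be arbitrary nonzero complex numbers multiplied by independent uniform signs. Then (2) holds with $\theta=0$, except with probability at most
$$10s^2N\exp\Big(-\frac{2(1/\mu-3s/2)^2}{s}\Big).$$

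(iii) Conversely, let $1\le d\le s/12-10\sqrt s$. There are a dictionary and a support on which OMP fails for i.i.d. uniform coefficients on $[-1,1]$ with probability at least $\frac12\exp\big(-48(d/\sqrt s+10)^2\big)$.

For i.i.d. coefficients, the critical density determines the threshold exactly. The proof is in Appendix D.

**Theorem 6 (Exact Threshold).** Let $\nu$ be a symmetric law on $\mathbb R$ with finite variance and $\nu(\{0\})=0$. Draw the nonzero coefficients i.i.d. from $\nu$, and let $s\to\infty$ with $s\mu\to\tau>0$.

(i) If $\tau<1/\Delta(\nu)$, then OMP recovers $\mathbf x$ w.h.p. for every sequence of real or complex dictionaries with $\log N=o(s)$ and every sequence of supports.

(ii) If $\tau>1/\Delta(\nu)$, then there are real dictionaries with $N=s+1$, and supports, on which OMP fails w.h.p.

Our last result, proved in Appendix E, treats complex coefficients.

**Theorem 7 (Complex Coefficients).** Let the nonzero coefficients be i.i.d. with a fixed symmetric unimodal density on $\mathbb C$ and finite variance. If $s\to\infty$ and $s\mu\to\tau<1$, then OMP recovers $\mathbf x$ w.h.p. for every sequence of dictionaries and supports, with no restriction on $N$.

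### C. Discussion

*1) Gain for Worst-Case Phases:* Corollary 4 can improve on (1) by a factor of $3/2$. Take $b$ entries of magnitude one and $b$ entries of magnitudes $\varepsilon4^{-1},\dots,\varepsilon4^{-b}$, so that $s=2b$. Condition (1) requires $3s/2<n$.

Now set $\theta(p)=\varepsilon$ for $p\ge1$ and $\theta(p)=0$ otherwise. For small $\varepsilon$, all windowed densities in Corollary 4 are at most $s+1$. Hence $s<1/\mu$ suffices, which is the best possible coherence condition by [3, Thm. 2].

*2) Gain for Typical Signals:* By Theorem 5(i), OMP recovers all but a fraction $\varepsilon$ of the real unit vectors on any given support whenever
$$1/\mu\ge s+2+\sqrt{8s\log(11s^3/\varepsilon)}.$$
This condition involves neither dimension of $\mathbf A$. The table lists the limiting value of $s\mu$ up to which each guarantee applies w.h.p.

| Coefficients | Herzet et al. [3] | Condition (1) | Theorem 6 (exact) |
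|---|---|---|---|
| Uniform on $\{\pm1\}$ | $1/2$ | $1/2$ | $2/3$ |
| Uniform on $\{\pm1,\pm3\}$ | $1/2$ | $2/3$ | $4/5$ |
| Uniform on $[-1,1]$ | $1/2$ | $4/5$ | $1$ |
| Gaussian | $1/2$ | $\approx0.87$ | $1$ |

*3) The Role of Signs:* No condition on magnitudes and coherence alone can yield Theorem 5(i). For uniformly distributed magnitudes, Appendix C gives a sign pattern for which OMP fails already at $s\mu\to8/9$.

### D. Related Results

The closest results are [1] and the earlier work of Herzet, Drémeau, and Soussen [3]. For sorted magnitudes $m_1\ge\dots\ge m_s$, the latter requires $\mu<1/s$ and
$$(1-i\mu)m_i>2\mu(s-i)m_{i+1}\qquad(i<s).$$
These inequalities imply (1). Indeed, if $i<s$ is the first index outside $\mathcal S$, the left side of (1) is at most $i+1+(s-i)\max\{1,2m_{i+1}/m_i\}$. For $i=s$, it equals $s+1$. Corollary 4 thus contains both a priori guarantees.

The authors of [3] point out the difficulty of finding the exact threshold for general decay patterns, and they test their condition numerically for several coefficient distributions. Theorem 6 settles the asymptotic question for symmetric i.i.d. coefficients.

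The idea of restricting attention to the subsets that OMP can plausibly visit is due to Schnass [7]. Her random-sign analysis reaches sparsity levels well beyond $1/\mu$. It assumes decay and $\|\mathbf A_{\mathcal X}^H\mathbf A_{\mathcal X}-\mathbf I\|\le1/2$, which coherence alone ensures only for $(s-1)\mu\le1/2$. The results in [8] and [9] use random supports and random matrices, respectively.

Miandji et al. [10] state a probability bound for independent coefficients that depends on their dynamic range. Their argument controls only the initial correlations $\mathbf A^H\mathbf y$, which is not sufficient for OMP. For $\pm1$ coefficients and $2/3<\tau<1$, these correlations single out the support w.h.p. in the dictionary used for Theorem 6(ii), and yet OMP fails.

Our converses use the equiangular dictionaries of [3], [5], [6]. The last iterations of OMP are handled by the partial-support condition of [5]. Lemma 8 is a spectral form of the weak regularity lemma of Frieze and Kannan [11].

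## IV. Conclusions

The twofold gain over the classical OMP guarantee does not require fast decay. It holds for almost all signals on every support, and $\Delta(\nu)$ determines how much of it remains for other symmetric distributions.

Several questions are left open. We have not determined the exact threshold of an arbitrary magnitude profile under worst-case signs. A factor $\sqrt{\log s}$ separates parts (i) and (iii) of Theorem 5. Analogues of Theorem 6 for asymmetric or general complex laws would also be of interest.

## Appendix A: Basic Properties

### A. Proof of Lemma 1

Entries larger than $p$ must lie in $\mathcal S$. Every other support entry contributes $1$ if it lies in $\mathcal S$ and $2|x_j|/p$ otherwise. Choosing the larger contribution leaves the entries of magnitude $p$ outside $\mathcal S$, as required, and gives $D_{0,p}(\mathbf x)$. ∎

### B. Proof of Lemma 2

Symmetry gives $g(a,p)\ge\mathbb P(|X|>p)$, which tends to one as $p\downarrow0$. Also, $g(0,p)\le1+\mathbb P(X>0)=3/2$.

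In the unimodal case, take $a=\lambda=p/3$ and let $\phi$ be the density of $X/\lambda$. Then
$$g(p/3,p)-1=\int_{-1}^3(v-1)\phi(v)\,dv=\int_0^2u\,[\phi(1+u)-\phi(1-u)]\,du\le0.\tag{3}$$

For the finite alphabet, $g(0,p)=1$ if $p<1$. If exactly $k\ge1$ positive symbols are at most $p$, then
$$g(0,p)-1\le\frac1L\Big(\frac{2k^2}{2k-1}-k\Big)\le\frac1L.$$
Conversely, $g(a,1)\ge1+1/L$ for all $0\le a<1$. ∎

## Appendix B: Proof of the Deterministic Guarantee

### A. Preliminaries

Assume $s<n$. The support atoms are then linearly independent by Geršgorin's theorem. Suppose OMP has selected $\mathcal S\subsetneq\mathcal X$, and put
$$t=|\mathcal S|,\qquad\mathcal U=\mathcal X\setminus\mathcal S,\qquad p=\|\mathbf x_{\mathcal U}\|_\infty.$$

The residual is $\mathbf r=\mathbf A\mathbf z$, where $z_j=x_j$ for $j\notin\mathcal S$. With $\mathbf w=\mathbf H\mathbf z/n$, we have
$$\mathbf A^H\mathbf r=(1+\mu)(\mathbf z-\mathbf w).$$
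Hence $z_j=w_j$ on $\mathcal S$, and *OMP selects an index $j\notin\mathcal S$ maximizing $|x_j-w_j|$.*

Given $k$, choose $|\omega|=1$ with $\omega w_k=|w_k|$. Then
$$n|w_k|\le t\|\mathbf w_{\mathcal X}\|_\infty+\sum_{j\in\mathcal U}\operatorname{Re}(\omega H_{kj}x_j).\tag{4}$$
Since $n-t=d+|\mathcal U|$, it follows that
$$\|\mathbf w\|_\infty\le\frac{\|\mathbf x_{\mathcal U}\|_1}{d+|\mathcal U|}.\tag{5}$$

We use two facts repeatedly.

**(F1)** Let $0\le a<p$ and $\lambda=(p-a)/2$. Suppose $\|\mathbf w_{\mathcal X}\|_\infty<\lambda$ and $|w_k|\le p-\lambda$ for $k\notin\mathcal X$. Then the selected index satisfies $|x_j|>a$ and $|x_j-w_j|>|w_j|$.

Indeed, a largest remaining entry has $|x_j-w_j|>p-\lambda=a+\lambda$. No index with $|x_j|\le a$ exceeds the value $a+\lambda$.

**(F2)** Once $|\mathcal U|<d$, all remaining selections are correct (cf. [5]).

Indeed, (5) then gives $\|\mathbf w\|_\infty<p/2$, so (F1) applies with $a=0$.

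### B. Proof of Theorem 3

At the smallest nonzero magnitude, the windowed density is at least $s$. Thus (2) implies $s<n$.

Assume inductively that all selected magnitudes exceed $a=\theta(p)$, and let $\lambda=(p-a)/2$. Every entry larger than $p$ lies in $\mathcal S$, and every support entry of magnitude at most $a$ lies in $\mathcal U$. Therefore
$$t\lambda+\sum_{j\in\mathcal U}\operatorname{Re}(\omega H_{kj}x_j)\le\lambda D_{a,p}(\mathbf x;\omega\mathbf h_k).\tag{6}$$

For $k\in\mathcal X$ maximizing $|w_k|$, inequalities (2), (4), and (6) give $(n-t)\|\mathbf w_{\mathcal X}\|_\infty<(n-t)\lambda$. For $k\notin\mathcal X$, they then give
$$|w_k|<\lambda\,\frac{p+a}{p-a}=p-\lambda.$$
By (F1), the next selected magnitude exceeds $\theta(p)$. As $p$ cannot increase and $\theta$ is nondecreasing, the induction continues. ∎

## Appendix C: Proofs of the Finite-Size Bounds

We use two standard inequalities.

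- *Hoeffding* [12]: A sum of $m$ independent variables, each confined to an interval of length $\ell$, exceeds its mean by $y\ge0$ or more with probability at most $e^{-2y^2/(m\ell^2)}$.
- *Dvoretzky–Kiefer–Wolfowitz (DKW)* [13]: For $m$ i.i.d. copies of a real variable $X$, we have $\sup_v|\#\{j:x_j\le v\}-m\mathbb P(X\le v)|\le y$, except with probability at most $2e^{-2y^2/m}$.

On the DKW event, integration by parts bounds $|\sum_j\varphi(x_j)-m\mathbb E\varphi(X)|$ by $y$ times the total variation of $\varphi$, simultaneously for all $\varphi$.

### A. Proof of Theorem 5(i) and (ii)

For either guard, each summand of the windowed density is $3$-Lipschitz in $\omega$. Rounding $\omega$ to one of $10s$ equally spaced points therefore changes the sum by less than one.

For (i), fix $i\in\mathcal X$, condition on $x_i$, and put $p=|x_i|$. The $i$th summand is at most $3$. The other $s-1$ summands are independent and lie in $[-1,3]$. By symmetry, the mean of the $j$th is largest when $\operatorname{Re}(\omega H_{kj})=1$. In that case it equals $g(p/3,p)$ for the law of $x_j$, which is at most one by (3).

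A violation of (2) with $k\in\mathcal X$ thus requires a deviation of at least $(n-4)-(s-1)=d-3$ at a net point. Each of these $10s^3$ events has probability at most $e^{-(d-3)^2/(8s)}$.

For all $k\notin\mathcal X$ together, it suffices that $D_{p/3,p}(\mathbf x)<2n$. The summands with $j\ne i$ lie in $[0,3]$. Their means are at most $3/2$, because $|x_j|$ has a nonincreasing density. This adds $s$ events, each requiring a deviation of at least $d-3$. A union bound proves (i).

For (ii), each summand lies in $[1,2]$ and equals one for at least one of the two signs. The sum thus has mean at most $3s/2$. A violation requires a value above $n-1=1/\mu$ at a net point. Hoeffding's inequality and a union bound over $p$, $k$, and the net finish the proof. ∎

### B. The Equiangular Dictionary

Let $d\ge1$. The matrix $(1+\mu)\mathbf I-\mu\mathbf 1\mathbf 1^T$ of order $s+1$ is positive semidefinite, so it is the Gram matrix of a real dictionary. Let $\mathbf x$ be real and supported on the first $s$ atoms. Since $\mathbf H=\mathbf 1\mathbf 1^T$, all entries of $\mathbf w$ equal
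$$w=\frac{\sum_{j\in\mathcal U}x_j}{d+|\mathcal U|}.$$

Consider the list consisting of the unselected coefficients and the value $0$, which represents the wrong atom. OMP removes a value farthest from $w$, and it succeeds exactly when $0$ is left last. Removing a nonzero value moves $w$ away from that value. Hence equal values are removed consecutively, and we count their removal as one move.

For $a,b\ge0$ and $\lambda=(b-a)/2$, define
$$F(a,b)=\sum_{j\in\mathcal X:\,-a\le x_j\le b}(x_j-\lambda)-d\lambda.$$
If $-a$ and $b$ are the extreme values of the list before a move, then $F(a,b)=(d+|\mathcal U|)(w-\lambda)$. Consequently,
$$\text{removing }b\text{ requires }F(a,b)\le0,\qquad\text{removing }-a\text{ requires }F(a,b)\ge0.\tag{7}$$

### C. Proof of Theorem 5(iii)

Use the equiangular dictionary, and let $\mathcal E$ be the event that $F(a,1)>0$ for all $a\in[0,1]$. On $\mathcal E$, the largest coefficient $b$ is positive and $F(a,b)\ge F(a,1)>0$. By (7), it is not removed before $0$, so OMP fails.

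Put $\beta=(12d+120\sqrt s)/s\le1$. Under an auxiliary measure $\mathbb Q$, let the coefficients be i.i.d. with density $(1+\beta v)/2$ on $[-1,1]$. Then
$$\mathbb E_{\mathbb Q}F(a,1)=\frac{s\beta(1+a)^3}{24}-\frac{d(1-a)}2\ge5\sqrt s.$$
The function summed in $F(a,1)$ has total variation at most $4$. DKW with $y=\sqrt s$ gives $\mathbb Q(\mathcal E)\ge1-2e^{-2}>2^{-1/2}$. By Cauchy–Schwarz,
$$\mathbb P(\mathcal E)\ge\frac{\mathbb Q(\mathcal E)^2}{(1+\beta^2/3)^s}\ge\tfrac12e^{-s\beta^2/3},$$
which is the stated bound. ∎

### D. An Unfavorable Sign Pattern

In the equiangular dictionary, let $n/s\to9/8$. Draw the magnitudes uniformly from $[0,1]$, and make exactly those in $[0.1,0.4]$ negative. Then $F(0,1)/s\to0.0125$ and, uniformly for $a\in[0.1,0.4]$,
$$F(a,1)/s\to(0.135-0.275a)/2\ge0.0125$$
in probability. By (7), OMP fails w.h.p.

## Appendix D: Proof of the Exact Threshold

### A. Preliminaries

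Let $\mathbf T$ be the restriction of $\mathbf H/n$ to $\mathcal X\times\mathcal X$, so that $\mathbf w_{\mathcal X}=\mathbf T\mathbf z_{\mathcal X}$. Write $\mathbf T=\mathbf T_+-\mathbf T_-$ for its decomposition into positive and negative spectral parts. Note that $\|\mathbf T\|_F\le s/n$.

**Lemma 8 (Cells).** Let $s\le n$ and $0<\eta<1$. There is a partition of $\mathcal X$, depending only on $\mathbf T$ and $\eta$, into a number of cells bounded in terms of $\eta$ alone, such that the cell-averaging projection $\mathbf P$ satisfies
$$\|(\mathbf I-\mathbf P)\mathbf T\|\le\eta^2,\qquad\|(\mathbf I-\mathbf P)\mathbf T_+\|\le\eta^2.$$

*Proof.* Put $\zeta=\eta^2/2$. At most $\zeta^{-2}$ eigenvalues of $\mathbf T$ exceed $\zeta$ in modulus. The rows of $\mathbf T$ have norm at most $s^{-1/2}$, so the corresponding orthonormal eigenvectors satisfy $\|\sqrt s\,\mathbf v\|_\infty\le1/\zeta$.

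Partition $\mathcal X$ by rounding the entries of these vectors $\sqrt s\,\mathbf v$ to a grid, so that each varies by at most $\zeta$ on each cell. Then $\|(\mathbf I-\mathbf P)\mathbf v\|_2\le\zeta$. The large eigenvalues contribute at most $\zeta\|\mathbf T\|_F\le\zeta$ to either norm, and the others contribute at most $\zeta$. ∎

Suppose now that $d/s$ is bounded below by a positive constant and that the coefficients are i.i.d. with finite variance. By (5) and the law of large numbers, there is a constant $B$ such that w.h.p., for all $\mathcal S\subsetneq\mathcal X$,
$$\|\mathbf x\|_1\le Bs,\qquad\|\mathbf w\|_\infty\le B,\qquad\|\mathbf z\|_2\le B\sqrt s.\tag{8}$$
If $\|\mathbf u\|_2\le B\sqrt s$ and $\mathbf v$ equals $\mathbf T\mathbf u$ or $\mathbf T_+\mathbf u$, Lemma 8 gives
$$\#\{j:|v_j-(\mathbf P\mathbf v)_j|>\eta\}\le B^2\eta^2s.\tag{9}$$

We write $\Phi(v)=\mathbb P(|X|\le v)$, $m(v)=\mathbb E[|X|;|X|\le v]$, and $R=1/\tau=\lim n/s$.

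### B. Proof of Theorem 6(i)

The idea is that, within a cell, the unselected values nearly fill an interval. This reduces an arbitrary dictionary to the scalar function $g$.

Fix $\Delta(\nu)<R_0<R_1<R$ and a guard with $g(\theta(p),p)<R_0$ for all $p$. Take $s$ large enough that $d\ge(R_1-1)s$, and work on the event (8).

*Step 1: Regularizing the guard.* Choose $p_0>0$ with $\Phi(p_0)<R_1-1$. W.h.p., fewer than $d$ coefficients have magnitude at most $p_0$. Thus (F2) handles all iterations with $p\le p_0$.

Fix $0<\gamma<R_0-1$. The function $m(v)-\gamma v$ is upper semicontinuous and tends to $-\infty$, so it has a maximizer $a_*\ge0$. For $p>a_*$,
$$g(a_*,p)\le1+\frac{m(p)-m(a_*)}{p-a_*}\le1+\gamma.$$
We may therefore replace $\theta$ by $\min\{\theta,a_*\}$. Set $p_1=p_0+a_*+2B$.

For fixed $a$, the function $g(a,\cdot)$ is upper semicontinuous. Each $q\in[p_0,p_1]$ thus has a neighborhood on which $g(\theta(q),p)<R_0$ and $p-\theta(q)$ is bounded away from zero. By compactness (Cousin's lemma), $[p_0,p_1]$ splits into finitely many intervals, each containing a point $q$ and lying in the neighborhood of that point. Replace $\theta$ on each interval by $\theta(q)$.

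The new function is nondecreasing on $[p_0,\infty)$ and satisfies $g(\theta(p),p)<R_0$. Moreover, $\lambda(p)=(p-\theta(p))/2$ is at least some $\lambda_0>0$ on $[p_0,p_1]$.

We now show by induction that
$$\|\mathbf w\|_\infty<\lambda(p)\tag{10}$$
in every iteration with $p>p_0$. Together with (F1) and (F2), this proves recovery. For $p>p_1$, (10) follows from (8).

So let $p\in(p_0,p_1]$, assume (10) for all earlier iterations, and abbreviate $\theta=\theta(p)$ and $\lambda=\lambda(p)$. By (F1), all selected magnitudes exceed $\theta$. Below, $\eta$ is a small constant, and $C$ denotes constants independent of $\eta$, $s$, and the iteration.

*Step 2: Most entries of $\mathbf w$ in a cell move together.* Suppose selecting $j$ changes $(\mathbf z,\mathbf w)$ to $(\mathbf z',\mathbf w')$. The vector $\mathbf z'-\mathbf z$ equals $\mathbf w'-\mathbf w$ on the previously selected set, equals $w_j'-x_j$ at $j$, and vanishes elsewhere. Hence
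$$\|\mathbf w'-\mathbf w\|_\infty\le(B+|x_j|)/d.$$
By (8), the path of $\mathbf w$ so far has $\ell_\infty$-length at most $C$. We can thus choose at most $C/\eta$ of its points such that every other point is within $\eta$ of one of them.

Take the cells of Lemma 8 and apply (9) at the chosen points. After discarding at most $C\eta s$ *irregular* indices, any two remaining (*regular*) indices $j,l$ of one cell satisfy
$$|w_j-w_l|\le4\eta\quad\text{in all iterations so far.}\tag{11}$$

*Step 3: The unselected values nearly fill an interval.* Let $j$ and $l$ be regular indices of one cell, with $j\in\mathcal S$, $l\in\mathcal U$, and $x_l>x_j>0$. Consider the iteration in which $j$ was selected. By (F1), $|x_j-w_j|>|w_j|$, that is, $x_j>2\operatorname{Re}w_j$. The selection rule and (11) give $|x_l-w_j|\le|x_j-w_j|+4\eta$. Since $x_l\le p_1$,
$$(x_l-x_j)^2\le(x_l-x_j)(x_l+x_j-2\operatorname{Re}w_j)=|x_l-w_j|^2-|x_j-w_j|^2\le C\eta.$$
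The same argument applies to negative values.

For each cell, let $[-a,b]$ be the smallest interval containing $[-\theta,\theta]$ and the values of its regular unselected indices. Then $a,b\le p$. With $\xi=C\sqrt\eta$, every regular index of the cell whose value lies in $[-a,b]$ is unselected, unless that value lies in one of the strips
$$\big[-a,-\max\{\theta,a-\xi\}\big),\qquad\big(\max\{\theta,b-\xi\},b\big].$$

*Step 4: Concentration.* For each row $k$, split the cells into subcells on which $H_{kj}$ varies by at most $\eta$. There are at most $J=J(\eta)$ subcells per row, and they do not depend on the coefficients. The DKW bound with $y=\eta s/J$ holds in all subcells of all rows, except with probability
$$2NJe^{-2\eta^2s/J^2}=o(1).$$
This single event serves all iterations, and we work on it.

Fix $k$, $\omega$, and a subcell $\mathcal C$. Replace $\operatorname{Re}(\omega H_{kj})$ on $\mathcal C$ by one of its values, $h\in[-1,1]$. On each strip, the function $v\mapsto hv-\lambda$ is either nonnegative throughout or at most $\xi$ throughout. Keep the strip in the first case, and delete it from $[-a,b]$ otherwise. We obtain an interval $I$ with $[-\theta,\theta]\subseteq I\subseteq[-p,p]$ and
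$$\sum_{j\in\mathcal U\cap\mathcal C}\big(\operatorname{Re}(\omega H_{kj}x_j)-\lambda\big)\le\sum_{j\in\mathcal C:\,x_j\in I}(hx_j-\lambda)+C\sqrt\eta\,|\mathcal C|+C\,\#\{\text{irregular }j\in\mathcal C\}.$$
By DKW, the sum on the right is at most $|\mathcal C|\,\mathbb E[hX-\lambda;X\in I]+C\eta s/J$.

We claim that
$$\mathbb E[hX-\lambda;X\in I]\le\lambda(R_0-1).$$
By linearity in $h$ and symmetry of $X$, it suffices to take $h=1$. If $I$ has no point above $\lambda$, the expectation is nonpositive. Otherwise, moving the endpoints of $I$ to $-\theta$ and $p$ can only increase it, and the result is $\lambda(g(\theta,p)-1)$. This proves the claim.

Summing over the subcells gives
$$\sum_{j\in\mathcal U}\big(\operatorname{Re}(\omega H_{kj}x_j)-\lambda\big)\le\lambda(R_0-1)s+C\sqrt\eta\,s<\lambda d,$$
provided $\eta$ was chosen with $C\sqrt\eta<\lambda_0(R_1-R_0)$. Applying (4) to a row that maximizes $|w_k|$ yields
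$$(n-t)\|\mathbf w\|_\infty<(d+|\mathcal U|)\lambda=(n-t)\lambda,$$
which is (10). ∎

### C. Proof of Theorem 6(ii)

If $\tau>1$, take the $s$ vertices of a regular simplex as support atoms, and add one orthogonal atom. The coherence $1/(s-1)$ is eventually below $\mu$. The support atoms are linearly dependent, so recovery fails. If $\tau=1$, then $\Delta(\nu)>1$, and we may decrease $\mu$ to reduce to the case $1/\Delta(\nu)<\tau<1$.

It remains to treat $1<R<\Delta(\nu)$, for which we use the equiangular dictionary. Suppose the success probability does not tend to zero. By DKW, there is a subsequence of samples with successful runs whose empirical distribution functions converge uniformly to that of $\nu$. Fix $R<R'<\Delta(\nu)$. We will construct a guard with $g(\theta(p),p)\le R'$ for all $p$, which is a contradiction.

For $0\le a\le p$, define $f_R$ by
$$2f_R(a,p)=m(p)-m(a)-(p-a)\Big(R-1+\frac{\Phi(a)+\Phi(p)}2\Big).\tag{12}$$
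For $a<p$, we have $f_R(a,p)=\frac{p-a}2(g(a,p)-R)$. Both $F(a,p)/s$ and $-F(p,a)/s$ converge to $f_R(a,p)$, uniformly on bounded sets. The function $f_R$ is lower semicontinuous in $a$, and jointly so wherever $\mathbb P(|X|=p)=0$. Also, $f_{R'}\le f_R$.

*Step 1: A limiting trajectory.* Let $-c_s^+(p)$ be the minimum of the list when the largest sample value in $(0,p]$ is removed. Let $c_s^-(p)$ be the maximum of the list when the smallest sample value in $[-p,0)$ is removed. Set either quantity to zero if there is no such sample value.

Both functions are nondecreasing. By (7), and since moving an endpoint across a gap in the sample changes only the midpoint $\lambda$,
$$F(c_s^+(p),p)\le0,\qquad F(p,c_s^-(p))\ge0.$$
Put $c_s=\min\{c_s^+,c_s^-\}$. Considering the later of the two moves shows that $c_s(p)<p$. Hence
$$f_R(c_s(p),p)\le o(1).\tag{13}$$
By Helly's selection theorem, we may assume that $c_s\to c$ pointwise. The limit is nondecreasing and satisfies $0\le c(p)\le p$ and $f_R(c(p),p)\le0$. It can fail to be a guard only because $c(p)=p$ is possible.

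*Step 2: Leaving the diagonal.* We claim that for every $q>0$ there is $a_q\in[0,q)$ such that
$$f_{R'}(\min\{c(p),a_q\},p)\le0\quad\text{for all }0<p\le q.\tag{14}$$

If $c(q)<q$, take $a_q=c(q)$. This covers every $q$ with $\mathbb P(|X|=q)>0$. Indeed, for such $q$ we have $f_R(a,q)\to q\,\nu(\{q\})>0$ as $a\uparrow q$, so (13) and $c_s(q)<q$ exclude $c(q)=q$.

Now let $\mathbb P(|X|=q)=0$. If $c(q-)<q$, take $a_q=c(q-)$ and use joint lower semicontinuity. In the remaining case, $c(q-)=q$. Put $\kappa=R-1+\Phi(q)$. Step 3 will show that
$$\liminf_{v\uparrow q}\frac{q(\Phi(q)-\Phi(v))}{q-v}\le\kappa.\tag{15}$$

Set $\gamma=(R'-R)/2$ and $V(v)=q\Phi(v)-(\kappa+\gamma)v$. By (15), there is $v_1\in(0,q)$ with $V(v_1)>V(q)$ and $\Phi(v_1)\ge\Phi(q)-\gamma$. Let $a_q$ maximize the upper semicontinuous function $V$ on $[v_1,q]$. Then $a_q<q$, and (12) gives
$$2f_{R'}(a_q,p)\le V(p)-V(a_q)\le0\qquad(a_q\le p\le q).$$
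This proves (14).

*Step 3: Proof of (15).* Suppose (15) fails. Then there are $\eta\in(0,q)$ and $\zeta>0$ with
$$(q-\eta)(\Phi(q)-\Phi(v))\ge(\kappa+2\zeta)(q-v)\qquad(q-\eta\le v\le q).$$
Let $K_+(v)$ and $K_-(v)$ count the sample values in $(0,v]$ and $[-v,0)$, respectively. Let $v_\pm$ maximize
$$V_\pm(v)=2(q-\eta)K_\pm(v)-s(\kappa+\zeta)v$$
on $[q-\eta,q]$. The uniform limit of $V_\pm/s$ is smaller at $v$ than at $q$ by at least $\zeta(q-v)$, so $v_\pm\to q$. As $V_\pm$ strictly decreases between jumps, $v_+$ and $-v_-$ are sample values for large $s$.

Replacing $\mathbf x$ by $-\mathbf x$ if necessary, assume that $-v_-$ is removed after $v_+$. Let $b$ be the maximum of the list at that move. Then $F(v_-,b)\ge0$ and $c_s(v_-)\le b\le q$. Since $c(q-)=q$ and $c_s$ is nondecreasing, $b\to q$.

For large $s$, we therefore have $b\ge q-\eta$ and
$$Z:=d+\#\{j\in\mathcal X:-v_-\le x_j\le b\}<s(\kappa+\zeta).$$
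For every $a\in[q-\eta,v_-)$, the definition of $F$ gives
$$\begin{aligned}2F(a,b)&=2F(v_-,b)+\sum_{-v_-\le x_j<-a}(b-a-2x_j)-Z(v_--a)\\&>V_-(v_-)-V_-(a)\ge0,\end{aligned}$$
because each summand is at least $a+b\ge2(q-\eta)$.

By (7), $b$ is not removed until the minimum of the list exceeds $-(q-\eta)$. Thus $c_s(b)<q-\eta$. Since $b\to q$, this implies $c(q-)\le q-\eta$, a contradiction.

*Step 4: The guard.* Define
$$\theta(p)=\min\Big\{c(p),\ \inf_{q\ge p}a_q\Big\}.$$
This function is nondecreasing, and $0\le\theta(p)\le a_p<p$. By (14) and lower semicontinuity, $f_{R'}(\theta(p),p)\le0$ for all $p$. Hence $\Delta(\nu)\le R'$, the desired contradiction. ∎

## Appendix E: Proof of Theorem 7

The interval argument of Appendix D is not available in $\mathbb C$, so we track the residual energy instead. Fix $\varepsilon\in(0,1)$ with $s\le(1-\varepsilon)n$ for large $s$. Then $d\ge\varepsilon s$ and $\|\mathbf T\|_F\le1-\varepsilon$. We work on the event (8), regard $\mathbf x$ and $\mathbf z$ as vectors on $\mathcal X$, and put $\sigma^2=\mathbb E|X|^2$. All $o(\cdot)$ terms are in probability.

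*Step 1: Order statistics.* Let $\mathcal W$ consist of all vectors $\mathbf T\mathbf u$ and $\mathbf T_+\mathbf u$ with $\|\mathbf u\|_2\le B\sqrt s$. Let $\beta_i$ be the minimum, over $\mathbf v\in\mathcal W$, of the $i$th largest of the numbers $|x_j-v_j|$.

Fix $u>0$ and $\eta\in(0,1)$, and take the cells of Lemma 8. Among discs of a given radius, the centered one has the largest probability. The law of large numbers also holds uniformly over all discs [14]. Hence every disc of radius $u+\eta$ contains at most $|\mathcal C|\,\mathbb P(|X|\le u+\eta)+o(s)$ of the values in a cell $\mathcal C$.

Center these discs at the cell averages of $\mathbf v$ and use (9). This gives
$$\#\{i:\beta_i\ge u\}=\min_{\mathbf v\in\mathcal W}\#\{j:|x_j-v_j|\ge u\}\ge s\,\mathbb P(|X|>u+\eta)-B^2\eta^2s-o(s).$$
Since $\eta$ is arbitrary,
$$\#\{i:\beta_i\ge u\}\ge s\,\mathbb P(|X|>u)-o(s).\tag{16}$$
Approximating $\sigma^2=\int_0^\infty2u\,\mathbb P(|X|>u)\,du$ by finite lower sums yields $\sum_i\beta_i^2\ge\sigma^2s-o(s)$.

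Define $Q(\mathbf z)=\|\mathbf z\|_2^2-\mathbf z^H\mathbf T\mathbf z$, which equals $\|\mathbf r\|_2^2/(1+\mu)$. Since $\mathbb E\|\mathbf T\mathbf x\|_2^2\le\sigma^2$, we have $Q(\mathbf x)=\sigma^2s+o(s)$. Therefore
$$\Gamma:=\max\Big\{0,\ Q(\mathbf x)-\sum_i\beta_i^2\Big\}=o(s).$$

*Step 2: Energy.* Suppose the first $t$ selections are correct, and let $u_t=\max_{j\in\mathcal U}|x_j-w_j|$. Since $|\mathcal U|=s-t$ and $\mathbf w_{\mathcal X}\in\mathcal W$, we have $u_t\ge\beta_{t+1}$.

Selecting $j$ reduces $\|\mathbf r\|_2^2$ by at least $|\mathbf a_j^H\mathbf r|^2$. The $i$th selection therefore reduced $Q$ by at least $\beta_i^2$, and
$$Q(\mathbf z)\le Q(\mathbf x)-\sum_{i\le t}\beta_i^2\le\Gamma+\sum_{i>t}\beta_i^2.$$

On the other hand,
$$\begin{aligned}Q(\mathbf z)&=\|\mathbf z-\mathbf T_+\mathbf z\|_2^2+\mathbf z^H(\mathbf T_+-\mathbf T_+^2+\mathbf T_-)\mathbf z\\&\ge\sum_{i>t}\beta_i^2+\varepsilon\|\mathbf T\mathbf z\|_2^2.\end{aligned}$$
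In the first term we kept only the $s-t$ coordinates in $\mathcal U$, where $z_j=x_j$. In the second we used $\|\mathbf T\|\le1-\varepsilon$. It follows that $\|\mathbf w_{\mathcal X}\|_2^2\le\Gamma/\varepsilon$.

*Step 3: The next selection.* By (F2), we may assume $|\mathcal U|\ge d$, so $t\le(1-\varepsilon)s$. Choose $u_*>0$ with $\mathbb P(|X|>u_*)>1-\varepsilon/2$. By (16), w.h.p. $u_t\ge\beta_{t+1}\ge u_*$ for all such $t$. Also, w.h.p. $\sqrt{s\Gamma/\varepsilon}<du_*$.

For every $k\notin\mathcal X$, we then have
$$n|w_k|\le\|\mathbf z\|_1\le\|\mathbf z-\mathbf w_{\mathcal X}\|_1+\|\mathbf w_{\mathcal X}\|_1\le su_t+\sqrt{s\Gamma/\varepsilon}<nu_t.$$
Thus the next selection is correct, and induction completes the proof. ∎

## References

[1] C. Studer, "Recovery of signals with low density," arXiv:1507.02821, revised technical report.

[2] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, no. 10, pp. 2231–2242, 2004.

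[3] C. Herzet, A. Drémeau, and C. Soussen, "Relaxed recovery conditions for OMP/OLS by exploiting both coherence and decay," *IEEE Trans. Inf. Theory*, vol. 62, no. 1, pp. 459–470, 2016.

[4] Y. C. Pati, R. Rezaiifar, and P. S. Krishnaprasad, "Orthogonal matching pursuit: Recursive function approximation with applications to wavelet decomposition," in *Proc. Asilomar Conf. Signals, Syst., Comput.*, 1993, pp. 40–44.

[5] C. Herzet, C. Soussen, J. Idier, and R. Gribonval, "Exact recovery conditions for sparse representations with partial support information," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, pp. 7509–7524, 2013.

[6] T. T. Cai, L. Wang, and G. Xu, "Stable recovery of sparse signals and an oracle inequality," *IEEE Trans. Inf. Theory*, vol. 56, no. 7, pp. 3516–3522, 2010.

[7] K. Schnass, "Average performance of orthogonal matching pursuit (OMP) for sparse approximation," arXiv:1809.06684.

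[8] Y. Chi and R. Calderbank, "Coherence-based performance guarantees of orthogonal matching pursuit," arXiv:1209.6267.

[9] J. Wen, R. Zhang, and W. Yu, "Signal-dependent performance analysis of orthogonal matching pursuit for exact sparse recovery," arXiv:2008.05071.

[10] E. Miandji, M. Emadi, J. Unger, and E. Afshari, "On probability of support recovery for orthogonal matching pursuit using mutual coherence," arXiv:1706.09288.

[11] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, no. 2, pp. 175–220, 1999.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.

[13] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, no. 3, pp. 1269–1283, 1990.

[14] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, vol. 16, no. 2, pp. 264–280, 1971.
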